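# How Far Is Continual Training from Joint Training? Matching Bounds for Linear Models under Every Task Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare a linear model trained by sequential gradient descent (GD) with the same model trained on all tasks at once. The tasks may contradict each other, and the learning rate and task order are arbitrary. Our main theorem reduces the largest distance between the two runs to finitely many one-dimensional tests, up to the size of one step and a factor that depends only on the inputs.

For cross-entropy, these tests give explicit bounds. Cyclic training with learning rate $\eta$ and $K$ steps per task stays within $O(\eta+\ln(1+\eta K))$ of joint training forever, on every dataset. Its long-run joint loss is $0$, $\Theta(1)$ or $\Theta(\ln K)$, according to a combinatorial property of the tasks. For a general order, the distance is governed by the share of time each task receives and by how well contradictory examples are interleaved. The second effect is absent for jointly separable tasks. It can make a random order deviate by $\Theta(\ln\ln t)$, and it lets one contradictory pair of labels destroy the max-margin bias even when all tasks receive equal time.

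## 1 Introduction

A continual learner trains on one task at a time and tends to lose what it learned earlier (McCloskey & Cohen, 1989). Its usual benchmark is joint training, which sees every task at every step. A basic question is therefore how far apart the two models end up, and which features of the task order decide this.

Our starting point is the work of Jung, Cho and Yun (2025) on linear classifiers trained with $K$ steps of GD per task. For jointly separable tasks in cyclic or random order, they show that the iterates stay at a bounded distance from $\hat w\ln t$, where $\hat w$ is the joint max-margin solution. For strictly non-separable tasks, they show convergence to the joint minimizer when the learning rate shrinks with the horizon. In both cases, repetition makes continual training resemble joint training.

Three questions remain.

- Their cyclic results need $\eta K$ to be small, so each visit changes the model only slightly. What happens when a task is trained for a long time?
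- Separability and strict non-separability are two extremes. A separable dataset falls between them as soon as, say, one input receives different labels in two tasks. Can such a conflict spoil the learning of the other examples?
- Cyclic and random orders are two particular schedules. What is the answer for a given, arbitrary one?

We address all three with one theorem. It shows that GD leaves a reference path exactly when a one-dimensional version of the dynamics does, along one of finitely many lines fixed by the inputs. As a typical consequence, when the data are non-degenerate and every task affects the max-margin solution, every schedule satisfies

$$
1+\max_{t\le T}\|w_t^{\rm continual}-w_t^{\rm joint}\|\ \asymp\ 1+\Gamma_T+\Lambda_T .
$$

Here $\Gamma_T$ is the logarithm of the worst under-exposure of a task, and $\Lambda_T$ is the logarithm of the worst imbalance between the two sides of a conflict over a window of steps. Both are obtained by counting steps. Appendix A discusses other related work, including the sources of our geometric tools.

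### 1.1 Summary of Contributions

- In Section 3, we prove the reduction to one dimension (Theorem 3.1). It is two-sided, holds for every horizon, and covers replay, distillation and diagonal quadratic penalties as well as plain fine-tuning. Its constant is exponential in the dimension, and we show that this is unavoidable (Proposition 3.2).
- In Section 4, we treat cyclic training on arbitrary multiclass data. We bound the distance to joint training for all $\eta$ and $K$ (Theorem 4.1) and classify the loss that repetition cannot remove (Theorem 4.2).
- In Section 5, we treat arbitrary schedules (Theorem 5.1). We obtain conditions for the max-margin bias, the exact order of the deviation under random ordering, and an example in which a conflict prevents another example from ever being learned.

## 2 Problem Setup

**Notation.** The norm is Euclidean, and $P_F$ is the orthogonal projection onto a subspace $F$. A *window* is a set $W=[t_1,t_2)$ of consecutive integers. We write $X\asymp Y$ if $cY\le X\le CY$ for positive constants $c,C$.

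### 2.1 Continual Linear Classification

There are $M$ tasks, each a finite set of examples. Example $i$ has a finite set $A_i$ of **constraints**, with nonzero vectors $z_a\in\mathbb R^d$, and the cross-entropy loss

$$
\ell_i(w)=\ln\Big(1+\sum_{a\in A_i}e^{-z_a^\top w}\Big).
$$

In binary classification there is one constraint, $y_ix_i$. In multiclass classification there is one constraint $(e_{y_i}-e_y)\otimes x_i$ for each wrong class $y$. We have

$$
-\nabla\ell_i(w)=\sum_{a\in A_i}p_a(w)z_a,\qquad p_a(w):=e^{-z_a^\top w-\ell_i(w)}\in(0,1).
$$

Let $\mathcal L_m$ be the sum of $\ell_i$ over task $m$, and let $\mathcal L=\sum_m\mathcal L_m$. All updates lie in the span of the $z_a$, so we take this span to be $\mathbb R^d$.

### 2.2 Algorithms: Sequential GD and Joint Training

A **schedule** is any sequence of tasks $m_0,m_1,\dots$, one for each gradient step. **Sequential GD** with learning rate $\eta>0$ is

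$$
w_{t+1}=w_t-\eta\nabla\mathcal L_{m_t}(w_t).
$$

The **cyclic order** with budget $K$ is $m_t=\lfloor t/K\rfloor\bmod M$. The **random order** draws an independent uniform task for each stage of $K$ steps.

**Joint training** is the gradient flow $\dot u(s)=-\nabla\mathcal L(u(s))$ with $u(0)=w_0$. To give both learners the same amount of training, we set $u_t=u(\eta t/M)$. Our object of study is

$$
D_T:=\max_{t\le T}\|w_t-u_t\|.
$$

Theorem 4.1, applied to a single task with $K=1$, shows that replacing the flow by full-batch GD with learning rate $\eta/M$ changes $D_T$ by $O(\eta)$.

## 3 A Reduction to One Dimension

In this section, the losses and the reference path are more general than in Section 2.

### 3.1 Definitions and Assumptions

Let $\mathcal Z=-\mathcal Z$ be a finite set of unit vectors spanning $\mathbb R^d$.

**Definition 3.1.** A $C^2$ function $f$ is **$\mathcal Z$-convex** if, at every point, $\nabla^2f$ is a nonnegative combination of the matrices $zz^\top$, $z\in\mathcal Z$.

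The Hessian of $\ell_i$ is $\frac12\sum_{a,b}p_ap_b(z_a-z_b)(z_a-z_b)^\top$, where the sum includes an extra index $0$ with $z_0=0$ and $p_0=e^{-\ell_i}$. So cross-entropy is $\mathcal Z$-convex when $\mathcal Z$ consists of the normalized nonzero differences $z_a-z_b$ within examples.

Likewise, any $C^2$ convex function of $z^\top w$ is $\mathcal Z$-convex for $z\in\mathcal Z$. The class is closed under nonnegative combinations and the addition of linear functions. It therefore includes least squares, mini-batches, replay, changing labels and distillation on a finite set of inputs. Adding the coordinate vectors to $\mathcal Z$ brings in weight decay and elastic weight consolidation (Kirkpatrick et al., 2017).

A unit vector $v$ is an **edge** if $v^\perp$ is spanned by elements of $\mathcal Z$. There are finitely many edges. We measure the conditioning of $\mathcal Z$ by

$$
\mu:=\min\{\operatorname{dist}(z,\operatorname{span}\mathcal Y):\ \mathcal Y\subseteq\mathcal Z,\ z\in\mathcal Z\setminus\operatorname{span}\mathcal Y\}\in(0,1].
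$$

Now let $f_0,f_1,\dots$ be $\mathcal Z$-convex, with learning rates absorbed into them, and let $u_0,u_1,\dots$ be any path. The **drift** along an edge $v$ at offset $R\ge0$ is

$$
b_t(v,R):=-v^\top\big(\nabla f_t(u_t+Rv)+u_{t+1}-u_t\big).
$$

This is the outward velocity, relative to the path, of a learner held at $u_t+Rv$. By convexity, it is non-increasing in $R$.

**Definition 3.2.** The **test radius** $R^\star_T$ is the smallest $R\ge0$ such that

$$
\sum_{t\in W}b_t(v,R)\le R\qquad\text{for every edge $v$ and every window }W\subseteq[0,T).
$$

The test radius is determined by the losses and the reference path. Evaluating it does not require solving the GD recursion.

### 3.2 Main Result

**Theorem 3.1.** *Let $w_{t+1}=w_t-\nabla f_t(w_t)$ and $\delta_t=w_t-u_t$. Set $C_{\mathcal Z}=d(10/\mu)^{2d+1}$.*

1. *Let $\sigma=\max\{\|\delta_0\|,\ \max_{t<T}\|\delta_{t+1}-\delta_t\|\}$. Then*

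$$
\frac\mu4\,(R_T^\star+\sigma)\ \le\ \max_{t\le T}\|\delta_t\|\ \le\ C_{\mathcal Z}\,(R_T^\star+\sigma).
$$

2. *Suppose $\|\delta_{t+1}-\delta_t\|\le\sigma$ for all $t$. Suppose also that there are $R\ge0$, $\varepsilon>0$ and $t_0$ such that $\sum_{t\in W}(b_t(v,R)+\varepsilon)\le R$ for every edge $v$ and every window $W\subseteq[t_0,\infty)$. Then, for any $\delta_0$,*

$$
\limsup_{t\to\infty}\|\delta_t\|\le C_{\mathcal Z}(R+\sigma).
$$

The proof is in Appendix B. The constants do not depend on the horizon, the losses or the path. No bound on curvature is assumed, so the GD steps may be unstable. The learning rate enters only through the drift and the one-step term $\sigma$.

For the upper bound, we build a norm with the following property: a nearly outward normal at $\delta$ has positive inner product with $z\in\mathcal Z$ only if $z^\top\delta$ is large. Along such a normal, the true velocity is bounded by a combination of edge drifts. The drifts may be positive for a while, so we record their accumulated excess in one queue per edge and subtract the queues inside the norm. The resulting potential cannot increase when $\delta$ is large.

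The dependence $(1/\mu)^{\Theta(d)}$ cannot be improved in general.

**Proposition 3.2.** *For $d=2k+1$ and $\epsilon\in(0,1]$, there are a set $\mathcal Z$ with $\mu\ge\epsilon^2/3$ and a finite sequence of one-example least-squares losses such that, for $w_0=0$ and $u_t\equiv0$,*

$$
R_T^\star+\sigma\le4\epsilon^{-2}\qquad\text{and}\qquad\max_{t\le T}\|w_t\|\ge\tfrac12(2/\epsilon)^k .
$$

In this construction (Appendix B.4), only one input has an inconsistent label. The task order amplifies this inconsistency exponentially, even when $\epsilon=1$ and the inputs are well conditioned.

## 4 Cyclic Learning of Arbitrary Tasks

We return to the setting of Section 2.

### 4.1 Definitions

Following Ji and Telgarsky (2019), we split the constraints into two groups. A constraint is **conflicting** if it has a positive coefficient in some relation $\sum_a\lambda_az_a=0$ with $\lambda\ge0$. Let $A_0$ be the set of conflicting constraints and $S$ the span of their vectors. Adding such relations gives

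$$
\sum_{a\in A_0}\lambda_az_a=0,\qquad\lambda_a>0\ \text{ for all }a\in A_0. \tag{1}
$$

Hence $S$ is also the cone generated by these vectors. Joint separability means that $A_0$ is empty. Strict non-separability means that every constraint is conflicting.

The **joint max-margin solution** is

$$
\hat w:=\arg\min\{\|w\|:\ w\perp S,\ \ z_a^\top w\ge1\text{ for all }a\notin A_0\}. \tag{2}
$$

This program is feasible by Gordan's theorem, since no nontrivial nonnegative combination of the non-conflicting vectors lies in $S$. A **support constraint** is one with $z_a^\top\hat w=1$. The optimality conditions give $\hat w=\sum_a\alpha_az_a$, where $\alpha\ge0$ vanishes outside the support and conflicting constraints. The data are **non-degenerate** if $\alpha$ can be chosen positive on all support constraints.

**Definition 4.1.** A task **pushes along** $\nu\in\mathbb R^d$ if it contains a conflicting constraint with $z_a^\top\nu>0$. The tasks **clash** if some task pushes along some $\nu$ but not along $-\nu$.

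Tasks that are individually separable but not jointly separable always clash: take a task containing a conflicting constraint, and let $\nu$ separate it. Tasks that contain the same labeled examples with different multiplicities never clash.

By (1), whenever $\nu\not\perp S$, some task pushes along $\nu$ and some task pushes along $-\nu$.

### 4.2 Distance to Joint Training and Persistent Forgetting

**Theorem 4.1.** *For any tasks and any $w_0$, there are $c,C>0$ with the following property. For every $\eta>0$ and $K\ge1$, the cyclic order satisfies*

$$
\sup_{t\ge0}\|w_t-u_t\|\le C\big(\eta+\ln(1+\eta K)\big).
$$

*If the tasks clash, then also $\limsup_{t\to\infty}\|w_t-u_t\|\ge c\ln(1+\eta K)$.*

The proof is in Appendix C.2. Together with Lemma C.2, the theorem gives $w_t=\hat w\ln t+O(\ln\ln t)$ on every dataset, with a bounded residual for non-degenerate data. For the logistic loss, this contains the cyclic implicit-bias theorem of Jung et al. (2025), without separability or a restriction on $\eta$ and $K$.

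It also recovers the order of their non-separable rate. In that case the flow converges exponentially. Taking $\eta K$ to be a large constant times $\ln J/J$ therefore leaves a squared distance $O(\ln^2J/J^2)$ to the minimizer after $J$ cycles.

We next determine how much loss survives unlimited repetition when each visit is long.

**Theorem 4.2.** *Fix the tasks, $w_0$ and $\eta>0$. Under the cyclic order, as $K\to\infty$,*

$$
\limsup_{t\to\infty}\mathcal L(w_t)=
\begin{cases}
0&\text{if the tasks are jointly separable,}\\
\Theta(1)&\text{if they are not jointly separable and do not clash,}\\
\Theta(\ln K)&\text{if they clash.}
\end{cases}
$$

The proof is in Appendix C.3. Thus longer visits cause unbounded, recurring loss exactly when the tasks clash.

**Remark 4.3 (Other losses).** For any $\mathcal Z$-convex task losses with gradients bounded by $G$, the cyclic order satisfies $\sup_t\|w_t-u_t\|\le6C_{\mathcal Z}MG\eta K/\mu$ (Appendix C.2).

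Ordinary convexity would not suffice. Take $\mathcal L_\pm(x,y)=\pm x+\sqrt{x^2+y^2}-y$ and start at $(0,1)$. Joint training does not move, while under sequential GD the coordinate $y_t$ is non-decreasing. If it were bounded, its increments would force $x_t\to0$. But then $|x_{t+1}-x_t|\to\eta$, a contradiction. So $y_t\to\infty$.

## 5 Beyond Cyclic Order

Let $N_m(t)$ be the number of steps on task $m$ before time $t$. Let $n(\nu,W)$ be the number of steps in $W$ on tasks that push along $\nu$. Define the **under-exposure** and the **one-sidedness** of a schedule by

$$
\Gamma_T:=\max_{m,\ t\le T}\ln\frac{1+t}{1+N_m(t)},\qquad
\Lambda_T:=\max_{\nu\in\mathbb R^d,\ W\subseteq[0,T)}\ln\frac{1+n(\nu,W)}{1+n(-\nu,W)}.
$$

The first counts steps from the start of training, whereas the second looks at every window. If the tasks do not clash, then $\Lambda_T=0$ for every schedule.

Let $g_T$ be the length of the longest window in $[0,T)$ that misses some task. A window that visits a given task $n$ times has $1+|W|\le(1+n)(1+g_T)$. Hence

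$$
\Gamma_T,\ \Lambda_T\le\ln(1+g_T). \tag{3}
$$

Call a task **essential** if removing its inequalities from (2) changes the solution.

**Theorem 5.1.** *Fix the tasks, $w_0$ and $\eta>0$. With constants independent of the schedule and of $T$,*

$$
c\big(\Lambda_T-\ln(1+\Gamma_T)\big)\ \le\ 1+D_T\ \le\ C(1+\Lambda_T+\Gamma_T).
$$

*Moreover:*

1. *If the tasks are jointly strictly non-separable, then $1+D_T\asymp1+\Lambda_T$.*
2. *If the data are non-degenerate and every task is essential, then $1+D_T\asymp1+\Lambda_T+\Gamma_T$.*

The proof is in Appendix D. For any schedule in which every task keeps a positive share of the steps, $\Gamma_T$ is bounded. The theorem then gives $1+D_T\asymp1+\Lambda_T$ on every dataset.

**Corollary 5.2 (Implicit bias).** *If $\Lambda_T+\Gamma_T=o(\ln T)$, then $w_t/\ln t\to\hat w$. The condition on $\Lambda_T$ is necessary on every dataset. The condition on $\Gamma_T$ is necessary in case 2 of Theorem 5.1.*

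**Corollary 5.3 (Random order).** *Fix $M\ge2$, $\eta$ and $K$. Almost surely, $D_T$ is bounded if the tasks do not clash, and $D_T=\Theta(\ln\ln T)$ if they do.*

Without a clash, the budget may even double in every cycle, and the model still stays at a bounded distance from joint training. With a clash, a budget of $j$ steps in cycle $j$ already gives $\Lambda_T\ge\frac12\ln T-O(1)$, so $w_t/\ln t\not\to\hat w$. The damage can reach examples that take no part in the conflict.

**Proposition 5.4.** *Consider three one-example binary tasks with constraint vectors $(\frac14,0)$, $(1,1)$ and $(-\frac14,0)$. Start at $0$ and visit them in this order, for $j$ steps each in cycle $j$. For every $\eta>0$, the margin of the middle example tends to $+\infty$ under joint training. Under sequential GD, its margin at the ends of cycles tends to $-\infty$.*

The middle example is always trained while the oscillation caused by the conflict happens to classify it well. It therefore produces almost no gradient and is never learned.

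## 6 Conclusion

For linear models on finitely many inputs, the distance between continual and joint training reduces to finitely many one-dimensional tests. For cross-entropy, these tests reveal two separate requirements on a schedule. Support vectors need a sufficient share of the total training time, and clashing tasks need to be interleaved.

**Future Works.** Proposition 3.2 uses an exponentially long schedule, so better constants may hold for cyclic or random orders. It also remains open which parts of the theory extend to continuous task distributions or learned features. In those settings the Hessians need not lie in a finitely generated cone, and Remark 4.3 shows that some substitute for this property is needed.

## References

- H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. AMS*, 1970.
- P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics and Stochastics Reports*, 1991.
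- K. Emmanouilidis, Z. Xu, S. Tarmoun, L. MacDonald and R. Vidal. SGD with large learning rates: General analysis & improved rates. arXiv:2611.32762, 2026.
- P. Erdős and A. Rényi. On a new law of large numbers. *J. Analyse Math.*, 1970.
- I. Evron, E. Moroshko, G. Buzaglo, M. Khriesh, B. Marjieh, N. Srebro and D. Soudry. Continual learning in linear classification on separable data. *ICML*, 2023.
- I. Evron, R. Levinstein, M. Schliserman, U. Sherman, T. Koren, D. Soudry and N. Srebro. From continual learning to SGD and back: Better rates for continual linear models. arXiv:2504.04579, 2025.
- Z. Ji and M. Telgarsky. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.
- H. Jung, H. Cho and C. Yun. Convergence and implicit bias of gradient descent on continual linear classification. *ICLR*, 2025. arXiv:2504.12712.
- J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. *PNAS*, 2017.
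- M. A. Krasnosel'skii and A. V. Pokrovskii. *Systems with Hysteresis*. Springer, 1989.
- D. V. Lindley. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.*, 1952.
- M. McCloskey and N. J. Cohen. Catastrophic interference in connectionist networks. *Psychology of Learning and Motivation*, 1989.
- R. Meshulam. On products of contractions. *Discrete Mathematics*, 1996.
- M. S. Nacson, N. Srebro and D. Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. *AISTATS*, 2019.
- M. Schliserman, G. Buzaglo, I. Evron and D. Soudry. Convergence of continual learning in homogeneous deep networks. arXiv:2606.30559, 2026.
- M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.
- A. Sharifnassab, J. N. Tsitsiklis and S. J. Golestani. Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems. *IEEE Trans. Automatic Control*, 2020.
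- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- J. Wu, V. Braverman and J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*, 2023.

## A Other Related Works

**Continual learning.** Evron et al. (2023) relate weakly regularized continual classification to sequential projections. Evron et al. (2025) and Schliserman and Koren (2026) give forgetting rates for projections in random order, and Schliserman et al. (2026) study homogeneous networks. These convergence guarantees assume a solution common to all tasks. We know of no earlier two-sided estimate of the distance to joint training that holds for each individual schedule and allows conflicting tasks.

**Implicit bias.** On separable data, the max-margin bias is due to Soudry et al. (2018) for GD, Nacson et al. (2019) for SGD, and Wu et al. (2023) for GD with any constant learning rate. Emmanouilidis et al. (2026) study large-step SGD with independent sampling. The decomposition in Section 4.1 is from Ji and Telgarsky (2019), who analyze small-step full-batch GD on general data. Lemma C.2 is close to these known descriptions of joint training, and we prove it only to have the exact form we need.

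**Stability with finitely many directions.** Finiteness of the set of update directions underlies the perceptron cycling theorem (Block & Levin, 1970) and the boundedness of products of affine projections (Meshulam, 1996). It also gives Lipschitz continuity of polyhedral hysteresis and Skorokhod maps (Krasnosel'skii & Pokrovskii, 1989; Dupuis & Ishii, 1991), and bounded sensitivity for gradient flows of piecewise linear convex functions (Sharifnassab et al., 2020).

The idea of using a norm adapted to these directions comes from this literature, and Lemma B.1 is a quantitative version of the convex-set condition of Dupuis and Ishii. Our contribution is to combine such a norm with one queue (Lindley, 1952) per edge. This handles time-varying curved losses and gives a criterion that is also necessary.

## B Proofs for Section 3: Reduction to One Dimension

### B.1 Comparison Inequalities and the Lower Bound

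Say that $\delta$ **agrees with** $v$ if $z^\top v>0$ implies $z^\top\delta\ge0$, for all $z\in\mathcal Z$. Since $\mathcal Z=-\mathcal Z$, this gives $(z^\top v)(z^\top\delta)\ge0$ for every $z$. Integrating the Hessian along a segment shows that every $\mathcal Z$-convex $f$ satisfies

$$
v^\top\nabla f(w+\delta)\ge v^\top\nabla f(w)\qquad\text{if $\delta$ agrees with $v$.} \tag{4}
$$

A **flat** is a nonzero subspace $\mathcal Y^\perp$ with $\mathcal Y\subseteq\mathcal Z$. In particular, $\mathbb R^d$ is a flat. By the definition of $\mu$, for each flat $F$ and each $z\in\mathcal Z$, the norm $\|P_Fz\|$ is either zero or at least $\mu$.

An edge $v$ spans a flat, so $z^\top v>0$ implies $z^\top v\ge\mu$. Therefore $Rv+e$ agrees with $v$ whenever $\|e\|\le\mu R$. By (4),

$$
v^\top\nabla f(w+Rv)\ge v^\top\nabla f(w')\qquad\text{if $v$ is an edge and }\|w-w'\|\le\mu R. \tag{5}
$$

Let $D=\max_{t\le T}\|\delta_t\|$ and $R=2D/\mu$. Applying (5) with $w=u_t$ and $w'=w_t$ gives $b_t(v,R)\le v^\top(\delta_{t+1}-\delta_t)$. Each window sum is thus at most $2D\le R$, so $R_T^\star\le2D/\mu$. Since also $\sigma\le2D$, the lower bound in Theorem 3.1 follows.

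### B.2 Two Geometric Lemmas

Let $\theta_k=(\mu/10)^k$ and $\tau=\theta_d$. Define

$$
\mathcal N=\{(1+\theta_{\dim F}^2)\,e:\ F\text{ a flat},\ e\in F,\ \|e\|=1\},\qquad H(\delta)=\max_{\nu\in\mathcal N}\nu^\top\delta .
$$

Elements of $\mathcal N$ have norm in $[1,2]$. Hence $H$ is $2$-Lipschitz, and $(1+\tau^2)\|\delta\|\le H(\delta)\le2\|\delta\|$.

**Lemma B.1.** *Suppose $\nu\in\mathcal N$ and $\nu^\top\delta\ge H(\delta)-\tau^2\|\delta\|$. Then every $z\in\mathcal Z$ with $z^\top\nu>0$ satisfies $z^\top\delta\ge\tau\|\delta\|$.*

*Proof.* Assume $\|\delta\|=1$. Write $\nu=(1+\theta_k^2)e$, with $e$ a unit vector in a flat $F$ of dimension $k$. The hypothesis gives $\nu^\top\delta\ge1$. Hence $e^\top\delta\ge1-\theta_k^2$ and $\|\delta-e\|\le\sqrt2\,\theta_k$.

Let $z^\top e>0$. Put $F'=F\cap z^\perp$ and $r=\operatorname{dist}(e,F')$, so that $z^\top e=\|P_Fz\|\,r\ge\mu r$. It suffices to show $r\ge3\theta_k/\mu$, because then $z^\top\delta\ge(3-\sqrt2)\theta_k\ge\tau$.

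If $k=1$, then $r=1$ and the claim holds. Suppose $k\ge2$ and $r<3\theta_k/\mu$. Then $F'$ is a flat of dimension $k-1$, and $\operatorname{dist}(\delta,F')\le5\theta_k/\mu=\theta_{k-1}/2$. Consequently,

$$
H(\delta)\ge(1+\theta_{k-1}^2)\Big(1-\frac{\theta_{k-1}^2}4\Big)\ge1+\frac{\theta_{k-1}^2}2\ge1+50\,\theta_k^2 .
$$

But the hypothesis gives $H(\delta)\le\nu^\top\delta+\tau^2\le1+2\theta_k^2$, a contradiction. ∎

**Lemma B.2.** *Every $\nu\in\mathcal N$ can be written as $\sum_j\beta_jv_j$, with edges $v_j$ and coefficients $\beta_j>0$, so that $1\le\sum_j\beta_j\le2d/\mu$ and, for all $z\in\mathcal Z$ and all $j$,*

$$
z^\top v_j>0\ \Longrightarrow\ z^\top\nu>0 .
$$

*Proof.* Consider the cone of all $x$ such that $z^\top x\le0$ for every $z\in\mathcal Z$ with $z^\top\nu\le0$. It contains $\nu$. It is pointed, because its constraints include one of $\pm z$ for each $z$, and $\mathcal Z$ spans $\mathbb R^d$.

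Each extreme ray has $d-1$ independent active constraints, so it is generated by an edge. By Carathéodory's theorem, $\nu$ is a positive combination of at most $d$ such edges. Their membership in the cone is the stated implication.

The triangle inequality gives $\sum_j\beta_j\ge\|\nu\|\ge1$. For each $j$, choose $z$ with $z^\top v_j\ge\mu$. Then $z^\top\nu>0$, so $z^\top v_l\ge0$ for all $l$. Thus $\beta_j\mu\le z^\top\nu\le2$. ∎

### B.3 Upper Bounds (Proof of Theorem 3.1)

Let $R=R_T^\star$. For each edge $v$, define a queue by

$$
q_0(v)=0,\qquad q_{t+1}(v)=\max\{0,\ q_t(v)+b_t(v,R)\}.
$$

Then $q_t(v)$ is the largest drift sum over a possibly empty window $[t_1,t)$. So $0\le q_t(v)\le R$ for $t\le T$.

For each $\nu\in\mathcal N$, fix a decomposition from Lemma B.2 and set $\bar q_t(\nu)=\sum_j\beta_jq_t(v_j)$. This lies in $[0,Q]$, where $Q=2dR/\mu$. Define

$$
\Psi_t=\sup_{\nu\in\mathcal N}\big(\nu^\top\delta_t-\bar q_t(\nu)\big),\qquad L=\frac{Q+4\sigma}{\tau^2}.
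$$

Note that $H(\delta_t)-Q\le\Psi_t\le H(\delta_t)$.

**Claim.** *If $\|\delta_t\|>L$, then $\Psi_{t+1}\le\Psi_t$.*

Take $\kappa$ with $0<\kappa<\tau^2(\|\delta_t\|-L)$, and choose $\nu$ that attains $\Psi_{t+1}$ to within $\kappa$. Then $\nu^\top\delta_{t+1}\ge H(\delta_{t+1})-Q-\kappa$. Going back one step changes each side by at most $2\sigma$, so

$$
\nu^\top\delta_t\ge H(\delta_t)-Q-4\sigma-\kappa\ge H(\delta_t)-\tau^2\|\delta_t\|.
$$

Let $v_j$ be an edge in the decomposition of $\nu$. If $z^\top v_j>0$, then $z^\top\nu>0$, and Lemma B.1 gives $z^\top\delta_t\ge\tau\|\delta_t\|\ge R$. Thus $\delta_t-Rv_j$ agrees with $v_j$. Applying (4) at the point $u_t+Rv_j$ gives

$$
v_j^\top(\delta_{t+1}-\delta_t)\le b_t(v_j,R)\le q_{t+1}(v_j)-q_t(v_j). \tag{6}
$$

Multiplying by $\beta_j$ and summing yields

$$
\Psi_{t+1}-\kappa\le\nu^\top\delta_{t+1}-\bar q_{t+1}(\nu)\le\nu^\top\delta_t-\bar q_t(\nu)\le\Psi_t .
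$$

Letting $\kappa\to0$ proves the claim.

If instead $\|\delta_t\|\le L$, then $\Psi_{t+1}\le2(L+\sigma)$. Also $\Psi_0\le2\sigma$. By induction, $\Psi_t\le2(L+\sigma)$ for all $t\le T$. Therefore

$$
\|\delta_t\|\le\Psi_t+Q\le\frac{3Q+10\sigma}{\tau^2}\le C_{\mathcal Z}(R+\sigma).
$$

This proves part 1.

For part 2, start the queues at $t_0$ and feed them $b_t(v,R)+\varepsilon$. They again stay in $[0,R]$, and the right side of (6) gains a term $-\varepsilon$. Since $\sum_j\beta_j\ge1$, we get $\Psi_{t+1}\le\Psi_t-\varepsilon$ whenever $\|\delta_t\|>L$. As $\Psi_t\ge-Q$, some $t\ge t_0$ must have $\|\delta_t\|\le L$. The same induction applies from then on. ∎

### B.4 Necessity of the Exponential Constant (Proof of Proposition 3.2)

Use coordinates $x_0$ and $\xi_j,\xi_j'$ for $1\le j\le k$, and write $x_j=\xi_j-\xi_j'$. Level $0$ has the two losses $\frac\eta2(x_0\pm1)^2$. Level $j\ge1$ has the two losses

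$$
\tfrac\eta2(\epsilon\xi_j-x_{j-1})^2,\qquad\tfrac\eta2(\epsilon\xi_j'-x_{j-1})^2 .
$$

Let $\mathcal Z$ consist of the normalized gradients of these $d$ linear forms and their negatives.

*Conditioning.* Each form has norm at most $\sqrt3$. The vector dual to $\epsilon\xi_j-x_{j-1}$ has $\xi_j=1/\epsilon$ and, if $j<k$, $\xi_{j+1}=\xi_{j+1}'=1/\epsilon^2$. Its other coordinates vanish. The vector dual to $\epsilon\xi'_j-x_{j-1}$ has $\xi_j'=1/\epsilon$ and, if $j<k$, $\xi_{j+1}=\xi_{j+1}'=-1/\epsilon^2$. The vector dual to $x_0$ has $x_0=1$ and $\xi_1=\xi_1'=1/\epsilon$. All dual vectors have norm at most $\sqrt3/\epsilon^2$, so $\mu\ge\epsilon^2/3$.

*Test radius.* At $R=1/\mu$ every drift is nonpositive, so $R_T^\star\le3/\epsilon^2$ for every schedule. With $D=\max_{t\le T}\|w_t\|$, we have $\sigma\le\eta(3D+1)$ and $D\le C_{\mathcal Z}(1/\mu+\sigma)$. Hence a sufficiently small $\eta<1$ ensures $\sigma\le1$, for every schedule and horizon.

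*Schedule.* We show by induction that, from any point, the losses of levels at most $j$ can bring $x_j$ arbitrarily close to either of $\pm(2/\epsilon)^j$. This is clear for $j=0$.

Let $X=\pm(2/\epsilon)^{j-1}$. Alternate between resetting $x_{j-1}$ near $X$, which leaves $\xi_j$ and $\xi_j'$ unchanged, and taking one step on the first loss of level $j$. That step is

$$
\xi_j\leftarrow(1-\eta\epsilon^2)\xi_j+\eta\epsilon x_{j-1},
$$

so $\xi_j$ can be brought arbitrarily close to $X/\epsilon$. Repeating this with $-X$ and the second loss brings $\xi_j'$ close to $-X/\epsilon$ without changing $\xi_j$. Then $x_j$ is close to $2X/\epsilon$. Finally, $\|w\|\ge|x_k|/\sqrt2$. ∎

## C Proofs for Section 4: Cyclic Order

In this appendix, $c$ and $C$ are positive constants that may change from line to line. They depend only on the tasks and $w_0$, unless stated otherwise.

### C.1 Estimates for Cross-Entropy and Joint Training

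The losses and the functions $\ln p_a$ are Lipschitz. If $\mathcal L(w)\le B$, then $z_a^\top w\ge-B$ for all $a$. By (1), it follows that $|z_a^\top w|\le CB$ on $A_0$. Thus

$$
\mathcal L(w)\le B\quad\Longrightarrow\quad\|P_Sw\|\le CB\ \text{ and }\ p_a(w)\ge e^{-CB}\text{ for }a\in A_0. \tag{7}
$$

Let $B_0=\max\{\mathcal L(w_0),\mathcal L(0)\}$. The loss is at most $B_0$ along the joint flow, and at every point where all $z_a^\top w\ge0$.

**Lemma C.1.** *Let $v$ range over a fixed finite set. If $\mathcal L(u)\le B_0$ and $R\ge0$, then*

$$
-v^\top\nabla\mathcal L_m(u+Rv)\le Ce^{-cR}\sum_{z_a^\top v>0}p_a(u)\ -\ c\sum_{z_a^\top v<0}\min\{1,e^{cR}p_a(u)\},
$$

*where both sums run over the constraints of task $m$.*

*Proof.* Consider one example $i$. All nonzero values $|z_a^\top v|$ lie in $[c,C]$. If $z_a^\top v>0$, then

$$
p_a(u+Rv)\le e^{-z_a^\top u-cR}\le e^{B_0-cR}p_a(u).
$$

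Moving from $u$ to $u+Rv$ multiplies the class probabilities by $e^{-Rz_a^\top v}$ and renormalizes them. Before renormalization, the classes with $z_a^\top v<0$ have total mass at least $x=e^{cR}\sum_{a\in A_i,\,z_a^\top v<0}p_a(u)$. The other classes, including the correct one, have total mass at most $1$. So after renormalization the first group has mass at least

$$
\frac x{1+x}\ge\frac{\min\{1,x\}}2\ge\frac1{2|A_i|}\sum_{a\in A_i,\,z_a^\top v<0}\min\{1,e^{cR}p_a(u)\}.
$$

Summing over the examples of the task proves the lemma. ∎

**Lemma C.2.** *For $0\le s\le s'$, the joint flow satisfies:*

1. *$\|u(s')-u(s)\|\le C\min\{s'-s,\ 1+\ln\frac{1+s'}{1+s}\}$.*
2. *$\|P_Su(s)\|\le C$. Also, $p_a(u(s))\ge c$ for $a\in A_0$, and $p_a(u(s))\le C/(1+s)$ for $a\notin A_0$.*
3. *$\|u(s)-\hat w\ln(1+s)\|\le C\ln\ln(3+s)$. For non-degenerate data, the right side can be replaced by $C$.*

*Proof.* We compare several paths with one auxiliary run, $y_{t+1}=y_t-\eta'\nabla\mathcal L(y_t)$ with $y_0=w_0$. Each path $r_t$ will have loss at most $B_0$ and increments

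$$
r_{t+1}-r_t=\sum_a\gamma_{t,a}z_a,\qquad0\le\gamma_{t,a}\le Cp_a(r_t).
$$

By Lemma C.1, a constraint with $z_a^\top v<0$ contributes at most $(C-c\eta')p_a(r_t)$ to the drift. Fix the constant $\eta'$ large enough that this is nonpositive. Then

$$
b_t(v,R)\le\sum_{z_a^\top v>0}\big(Ce^{-cR}p_a(r_t)-c\,\gamma_{t,a}\big). \tag{8}
$$

*Part 1.* Take $r_t=u(\vartheta t)$ with $\vartheta\in[1,2]$. Here $\gamma_{t,a}$ is the integral of $p_a(u(s))$ over $[\vartheta t,\vartheta t+\vartheta]$. The flow has bounded speed, so $\gamma_{t,a}\asymp p_a(r_t)$. Hence (8) is nonpositive for a constant $R$.

Theorem 3.1 gives $\|y_t-u(\vartheta t)\|\le C$, uniformly in $t$ and $\vartheta$. Using bounded speed to pass to real times, we get $\|u(\vartheta s)-u(s)\|\le C$ for all $s\ge0$. Iterating this from $\max\{s,1\}$ gives the logarithmic bound. The linear bound is the bound on the speed.

*Part 2.* The first two statements follow from (7). For the third, note that

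$$
\frac d{ds}\hat w^\top u(s)\ge\sum_{a\notin A_0}p_a(u(s)).
$$

On $[s,2s+1]$ the flow stays within distance $C$ of $u(s)$, so each $p_a$ changes by a bounded factor. Integrating over this interval gives $(1+s)p_a(u(s))\le C$.

*Part 3.* Take $r_t=\hat w\ln(1+t)$, for which $p_a(r_t)\asymp(1+t)^{-z_a^\top\hat w}$. Using (1), with $\lambda_a=0$ outside $A_0$, we may take

$$
\gamma_{t,a}=\alpha_a\ln\frac{2+t}{1+t}+\lambda_a .
$$

Then $\gamma_{t,a}\asymp p_a(r_t)$ for conflicting constraints and for support constraints with $\alpha_a>0$. Their terms in (8) are nonpositive once $R\ge C$.

Constraints with $z_a^\top\hat w>1$ contribute a bounded sum over time. Support constraints with $\alpha_a=0$ contribute at most $Ce^{-cR}\ln(3+T)$. Thus $R_T^\star\le C\ln\ln(3+T)$ in general, and $R_T^\star\le C$ for non-degenerate data. Theorem 3.1 and $\|y_t-u(t)\|\le C$ complete the proof. ∎

### C.2 Distance to Joint Training (Proof of Theorem 4.1)

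**Upper bound.** One cycle corresponds to flow time $h=\eta K$. By Lemma C.2,

$$
\omega:=\sup_{|s-s'|\le h}\|u(s)-u(s')\|\le C\ln(1+h).
$$

Let $R\ge\omega/\mu$. For a step $t\in[jMK,(j+1)MK)$ and any $s\in[jh,(j+1)h]$, inequality (5) gives

$$
-v^\top\nabla\mathcal L_{m_t}(u_t+Rv)\le-v^\top\nabla\mathcal L_{m_t}(u(s)).
$$

Average over $s$, multiply by $\eta$, and sum over the cycle. The right side becomes $v^\top\big(u((j+1)h)-u(jh)\big)$. Hence the total drift over a complete cycle is nonpositive.

A window consists of complete cycles and at most two partial ones. By Lemma C.1, each partial cycle contributes at most $Che^{-cR}+\omega$. Take $R=C'\ln(1+h)$ with $C'$ large. Then $he^{-cR}\le h/(1+h)\le\ln(1+h)$, so all tests hold. Since $\sigma\le C\eta$, Theorem 3.1 gives the upper bound.

For Remark 4.3, the argument for complete cycles is unchanged. We have $\omega\le MGh$, and each partial cycle contributes at most $2MGh$. So $R_T^\star\le4MGh/\mu$ and $\sigma\le2\eta G$, which gives the stated bound.

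**Lower bound.** The upper bound and Lemma C.2 imply that $p_a(w_t)\to0$ for $a\notin A_0$.

Suppose task $m$ pushes along $\nu$ but not along $-\nu$. After projecting and rescaling, we may assume that $\nu$ is a unit vector in $S$. Let $a$ be a conflicting constraint of the task with $z_a^\top\nu>0$. No conflicting constraint of this task has a negative inner product with $\nu$. Hence, over a stage $[t,t+K)$ of task $m$,

$$
\nu^\top(w_{t+K}-w_t)\ge c\,h\min_{t\le t'<t+K}p_a(w_{t'})-o(1)\qquad(t\to\infty). \tag{9}
$$

The speed $\|\dot u\|$ is non-increasing by convexity and is square integrable, so it tends to zero.

Let $E>\limsup_t\|w_t-u_t\|$. For large $t$, the left side of (9) is at most $2E+o(1)$, and $p_a(w_t)\ge ce^{-CE}$. Therefore $h\le CEe^{CE}\le e^{2CE}-1$, which gives $E\ge c\ln(1+h)$. ∎

### C.3 Persistent Forgetting (Proof of Theorem 4.2)

Constants may now depend on $\eta$, but not on $K$.

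**Separable tasks.** Every $p_a(w_t)$ tends to zero, and so does the loss.

**Clashing tasks.** The upper bound follows from Theorem 4.1, because $\mathcal L$ is Lipschitz and $\mathcal L(u_t)\le B_0$.

For the lower bound, let $E>\limsup_t\mathcal L(w_t)$. By (7), for large $t$ the left side of (9) is at most $CE$, and $p_a(w_t)\ge e^{-CE}$. As before, $E\ge c\ln(1+\eta K)$.

**Non-separable tasks without a clash.** Non-separability gives $\mathcal L\ge\ln2$ everywhere. For the upper bound, write $w_t=r_t+y_t$ with $r_t\perp S$ and $y_t\in S$.

The sequence $y_t$ is GD in $S$ on the losses $y\mapsto\eta\mathcal L_{m_t}(r_t+y)$. These are $\mathcal Z_S$-convex, where $\mathcal Z_S$ consists of the normalized nonzero projections of $\mathcal Z$ onto $S$. We apply Theorem 3.1(2) in $S$ with reference path $0$.

By Theorem 4.1 and Lemma C.2, $z_a^\top r_t\to\infty$ for $a\notin A_0$, while $z_a^\top r_t=0$ on $A_0$. So for large $t$ we have $\mathcal L(r_t)\le B_0$ and $p_a(r_t)\ge c$ on $A_0$. The other $p_a(r_t)$ tend to zero.

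Let $v$ be an edge of $\mathcal Z_S$. Since there is no clash, each task pushes along both of $\pm v$ or along neither, and at least one task is of the first kind. By Lemma C.1, there are constants $R\ge1$ and $c_0\in(0,1]$ such that, for large $t$:

- $b_t(v,R)\le-c_0$ on tasks of the first kind;
- $b_t(v,R)\le o(1)$ on the other tasks.

Put $\varepsilon=c_0/(4MK)$. For large $t$, every drift is at most $\varepsilon$. The sum of $b_t+\varepsilon$ is then nonpositive over a complete cycle and at most $1/2$ over a partial one.

Theorem 3.1(2) gives $\limsup_t\|y_t\|\le C$. Since $\mathcal L(w_t)\le\mathcal L(r_t)+C\|y_t\|$, we get $\limsup_t\mathcal L(w_t)\le C$. ∎

## D Proofs for Section 5: Arbitrary Order

Constants may depend on the tasks, $w_0$ and $\eta$, but not on the schedule or $T$. We drop the subscript $T$.

For a window $W=[t_1,t_2)$, put $\rho=(1+t_2)/(1+t_1)$. Lemma C.2 gives

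$$
\max_{t,t'\in[t_1,t_2]}\|u_t-u_{t'}\|\le C(1+\ln\rho),\qquad\sum_{t\in W}p_a(u_t)\le C(1+\ln\rho)\quad(a\notin A_0). \tag{10}
$$

If $W\subseteq[0,T)$, the number $n$ of steps that it spends on any given task $m$ satisfies

$$
n\ge N_m(t_2)-t_1\ge(1+t_1)(e^{-\Gamma}\rho-1),\qquad\text{and hence}\qquad\ln\rho\le\Gamma+\ln(1+n). \tag{11}
$$

### D.1 Upper Bounds in Theorem 5.1

Since $\sigma\le C$, it suffices to verify the tests at $R=C'(1+\Lambda+\Gamma)$ for a large constant $C'$. Fix an edge $v$.

**Case 1: $v\not\perp S$.** Write $n_\pm=n(\pm v,W)$. Lemmas C.1 and C.2, together with (10), give

$$
\sum_{t\in W}b_t(v,R)\le Ce^{-cR}n_+-c\,n_-+C(1+\ln\rho). \tag{12}
$$

Because $n_+\le e^\Lambda(1+n_-)$, the first term is at most $\frac c2(1+n_-)$ when $C'$ is large. Some task pushes along $-v$, so (11) gives $\ln\rho\le\Gamma+\ln(1+n_-)$. The linear term in $n_-$ dominates the logarithmic one. Thus the right side of (12) is at most $C(1+\Gamma)\le R$.

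For strictly non-separable tasks, every edge falls under this case. The flow is bounded and all constraints are conflicting, so the term $\ln\rho$ is absent from (12). Hence $R=C'(1+\Lambda)$ suffices.

**Case 2: $v\perp S$.** Only non-conflicting constraints have $z_a^\top v\ne0$. We have $u_{t+1}-u_t=\sum_a\gamma_{t,a}z_a$ with $\gamma_{t,a}\asymp p_a(u_t)$. As in (8), the terms with $z_a^\top v>0$ are nonpositive once $R\ge C$. Therefore $b_t(v,R)\le\sum_{z_a^\top v<0}\phi_{t,a}$, where

$$
\phi_{t,a}=C_1p_a(u_t)-c_1\,\mathbf 1\{a\text{ belongs to task }m_t\}\min\{1,e^{cR}p_a(u_t)\}.
$$

Fix such a constraint $a$. Let $\varrho=\lceil C_2(1+\Gamma)e^\Gamma\rceil$, with a constant $C_2\ge2$ to be chosen. Note that $\ln\varrho\le\ln(2C_2)+2\Gamma$. Cut time into blocks $[\varrho^k-1,\varrho^{k+1}-1)$ for $k\ge0$.

Consider a block contained in $[0,T)$. Let $n$ be its number of steps on the task of $a$, and let $P$ and $p_{\min}$ be the sum and the minimum of $p_a(u_t)$ over it. By (11),

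$$
n\ge\tfrac12C_2(1+\Gamma)\varrho^k\ge\varrho^k .
$$

We bound $P$ in two ways.

- By (10), $P\le C(1+\ln\varrho)$. Fixing $C_2$ large enough gives $C_1P\le c_1n$.
- By (10) and the Lipschitz continuity of $\ln p_a$, the value $p_a(u_t)$ varies by a factor of at most $C\varrho^C$ over the block. The block has length at most $\varrho n$, so $P\le C\varrho^{C+1}np_{\min}$. For large $C'$, this gives $C_1P\le c_1ne^{cR}p_{\min}$.

Together these give $C_1P\le c_1n\min\{1,e^{cR}p_{\min}\}$, so $\sum_t\phi_{t,a}\le0$ over the block.

A window contains at most two partial blocks, each contributing at most $C(1+\ln\varrho)\le C(1+\Gamma)$. Summing over $a$ shows that every window sum is at most $R$. ∎

### D.2 Lower Bounds in Theorem 5.1

Put $E=1+D$.

**One-sidedness.** The counts $n(\pm\nu,W)$ depend only on the signs of $z_a^\top\nu$. So we may restrict $\nu$ to a fixed finite set of unit vectors. We may also assume $\nu\not\perp S$, since otherwise both counts vanish.

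For $t\le T$, the values $p_a(w_t)$ and $p_a(u_t)$ differ by a factor of at most $e^{CE}$. Write $n_\pm=n(\pm\nu,W)$. Summing the updates over $W$ and using (10) gives

$$
ce^{-CE}n_+-Cn_--Ce^{CE}(1+\ln\rho)\ \le\ \nu^\top(w_{t_2}-w_{t_1})\ \le\ 2E+C(1+\ln\rho).
$$

Hence $1+n_+\le e^{CE}(1+n_-+\ln\rho)$. By (11), $\ln\rho\le\Gamma+n_-$, so

$$
\Lambda\le CE+\ln(1+\Gamma). \tag{13}
$$

This is the general lower bound. For strictly non-separable tasks, the terms $\ln\rho$ are again absent. Then $\Lambda\le CE$, which completes case 1.

**Under-exposure.** Assume that the data are non-degenerate and task $m$ is essential. Let $\hat w'$ solve (2) without the inequalities of task $m$, and put $\nu=\hat w-\hat w'$.

Then $\nu\perp S$. Since $\|\hat w'\|<\|\hat w\|$, we have $\nu^\top\hat w>0$. Every support constraint outside task $m$ satisfies $z_a^\top\nu=1-z_a^\top\hat w'\le0$.

By Lemma C.2, $\|w_t-\hat w\ln(1+t)\|\le CE$ for $t\le T$. Thus $p_a(w_t)\le e^{CE}(1+t)^{-z_a^\top\hat w}$. Choose $\theta>1$ such that $z_a^\top\hat w\ge\theta$ whenever $z_a^\top\hat w>1$. For $t_1\le t_2\le T$,

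$$
c\ln\frac{1+t_2}{1+t_1}-CE\ \le\ \nu^\top(w_{t_2}-w_{t_1})\ \le\ e^{CE}\Big(\frac{N_m(t_2)}{1+t_1}+(1+t_1)^{1-\theta}\Big).
$$

Given $t_2$, define $t_1$ by $1+t_1=\lceil e^{C'E}\rceil(1+N_m(t_2))$, with $C'$ large enough that the right side is at most $1$. We obtain $\ln\frac{1+t_2}{1+t_1}\le CE$, and this also holds trivially if $t_1>t_2$. Therefore

$$
\ln\frac{1+t_2}{1+N_m(t_2)}\le CE .
$$

If every task is essential, then $\Gamma\le CE$. Together with (13), this proves case 2. ∎

### D.3 Proofs of the Corollaries and Proposition 5.4

**Corollary 5.2.** By Lemma C.2(3), $w_t/\ln t\to\hat w$ is equivalent to $D_T=o(\ln T)$. Every schedule has $\ln(1+\Gamma_T)=O(\ln\ln T)$. The claims now follow from Theorem 5.1. ∎

**Corollary 5.3.** By the strong law of large numbers, $\Gamma_T$ is bounded almost surely. Without a clash, $\Lambda_T=0$, and so $D_T$ is bounded.

Now suppose the tasks clash. In $n$ independent trials with a fixed success probability in $(0,1)$, the longest run of successes is $\Theta(\ln n)$ almost surely (Erdős & Rényi, 1970). Hence $g_T=O(\ln T)$, and (3) gives $\Lambda_T\le\ln\ln T+O(1)$.

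Take a task that pushes along some $\nu$ but not along $-\nu$. Its longest run before $T$ has length $\Theta(\ln T)$. Using that run as the window gives $\Lambda_T\ge\ln\ln T-O(1)$. Theorem 5.1 completes the proof. ∎

**Proposition 5.4.** Here $S$ is the first coordinate axis and $\hat w=(0,1)$. The statement about joint training follows from Lemma C.2(3).

Write $w_t=(x_t,y_t)$. By (3), Theorem 5.1 and Lemma C.2, $\|w_t\|\le C\ln(2+j)$ throughout cycle $j$.

On the first task, the margin $g=x/4$ evolves by $g\leftarrow g+\frac{\eta}{16(1+e^g)}$. While $g<0$, it increases by at least $\eta/32$ per step, so it becomes nonnegative within $O(\ln j)$ steps. After that, $e^g$ increases by at least $\eta/32$ per step. The stage therefore ends with $x\ge4\ln j-C$. By symmetry, the third stage ends with $x\le-4\ln j+C$.

Only the middle task changes $y$, and it increases both coordinates. In particular $y\ge0$, so the margin of the middle example is at least $4\ln j-C$ throughout its stage. That stage increases $y$ by at most $Cj\cdot j^{-4}$, which is summable. Thus $y_t$ is bounded, and at the end of cycle $j$ the margin $x+y$ is at most $-4\ln j+C$. ∎
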